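\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vw}{\bm{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{On Weight Decay, Flat Minima and Information\\ in Deep Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a deep linear network with scalar layers, weight decay balances the layers and leads to a flat minimum. We prove that in deep nonlinear networks small norm and flatness compete, and we find the rate of exchange. Suppose that the loss is at most $\eps$ on a ball of radius $r$ around the weights $\vw$ of a network of large depth $d$. Then, up to lower-order terms,
\[
R(\eps)\le \frac{\|\vw\|^2}{d}\,\log\frac1r ,
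\]
where $R$ is the rate-distortion function of the labels. This holds for arbitrary data, losses and widths, and for 1-Lipschitz activations. ReLU networks attain the bound asymptotically at every positive integer value of $\|\vw\|^2/d$. As a consequence, the global minima of weight decay in deep ReLU networks have zero layer imbalance but are exponentially sharp in $R(\eps)$, even though flat zero-loss solutions exist.
\end{abstract}

\section{Introduction}

Ginsburg \cite{ginsburg} studied linear networks with scalar layers. He showed that weight decay and noise both reduce the \emph{layer imbalance}, and that balanced minima are flat. In that model a small norm and a flat minimum are the same goal. He left open what regularization does in over-parameterized nonlinear networks.

In this paper, we compare the two goals in such networks. We treat a deep network as a communication channel that has to deliver the label to the output. The squared norm per layer turns out to be the \emph{bandwidth} of this channel, and the size of the flat region is the noise that it tolerates. A nonlinear network can save bandwidth by packing many numbers into the digits of one. Weight decay rewards this, and flatness pays for it.

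We prove the following results:
\begin{enumerate}
\item At every scale, the squared weight norm bounds the sum of the intrinsic dimensions of the hidden layers, up to a term that depends only on the input (Corollary~\ref{cor:dim}).
\item Every deep network obeys the inequality in the abstract (Theorem~\ref{thm:main}). This is our main result. Its leading constant is optimal (Theorem~\ref{thm:frontier}).
\item On any dataset of $N$ separated unit inputs, once the depth is a large multiple of $\log N$, every global minimum of weight decay has a flat region of radius at most $\mathrm{poly}(d)\,e^{-(1-\eta)R(\eps)}$, with $\eta$ as small as we wish. The same architecture has a zero-loss solution whose flat region has polynomial size (Theorem~\ref{thm:wd}).
\end{enumerate}

\section{Nonlinear neural networks}

Consider a network with $d\ge2$ layers of arbitrary widths:
\[
h_0=x,\qquad h_i=\sigma(W_ih_{i-1}+b_i)\quad(1\le i<d),\qquad f_{\vw}(x)=W_dh_{d-1}+b_d .
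\]
The activation $\sigma$ acts on each coordinate, is 1-Lipschitz, and has $\sigma(0)=0$. Examples are ReLU, leaky ReLU and $\tanh$. Matrix norms are Frobenius norms, $\|\vw\|^2=\sum_i(\|W_i\|^2+|b_i|^2)$, and logarithms are natural.

The pair $(x,y)$ is drawn from a training set or from a population, with $B^2:=\E|x|^2<\infty$. For a measurable function $\ell\ge0$, the loss and the loss with weight decay are
\[
L(\vw)=\E\,\ell(f_{\vw}(x),y),\qquad \bar L(\vw)=L(\vw)+\mu\|\vw\|^2 .
\]

\subsection{Flat minima}

As in \cite{hochreiter,keskar,ginsburg}, a solution is flat if the loss is small on a large region around it. Define the \emph{flat radius} at level $\eps$:
\[
r_\eps(\vw):=\sup\{r\in(0,1]:\ L(\vw')\le\eps\ \text{ whenever }\ \|\vw'-\vw\|\le r\},\qquad \sup\emptyset:=0 .
\]
Unlike the Hessian, this is defined at the kinks of a ReLU network. A small radius forces large curvature nearby. Take the square loss on a finite dataset, and suppose that $L(\vw)\le\eps/4$ and $r_\eps<1$. Inside the closed ball of radius $r_\eps$ the outputs move by at least $\sqrt\eps/2$ in $L^2$. So the top eigenvalue of the Gauss--Newton matrix $\E[(\partial_{\vw}f)^\top\partial_{\vw}f]$ has essential supremum at least $\eps/(4r_\eps^2)$ on that ball.

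Dinh et al.\ \cite{dinh} made minima arbitrarily sharp by rescaling the layers. Weight decay removes this freedom. For linear networks with white inputs, a balanced factorization is in fact a flattest one \cite{mulayoff}. For other inputs the two notions need not coincide \cite{minimal}, and they can also differ in diagonal networks \cite{fojtik}. These comparisons between norm and flatness concern linear models.

\subsection{Layer imbalance and bandwidth}

With biases, the layer imbalance of \cite{ginsburg} takes the form
\[
D(\vw):=\max_{i<d}\big|\,\|W_{i+1}\|^2-\|W_i\|^2-|b_i|^2\,\big| .
\]
In a ReLU network we can multiply $(W_i,b_i)$ by $c>0$ and divide $W_{i+1}$ by $c$ without changing $f_{\vw}$. Differentiating at $c=1$ shows that $D=0$ at every local minimum of $\bar L$ when $\mu>0$. Our metric is the average size of the layers, which we call the \emph{bandwidth}:
\[
\kappa(\vw):=\|\vw\|^2/d .
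\]
Timor et al.\ \cite{timor} and Jacot \cite{jacot1,jacot2} showed that at large depth this quantity behaves like a rank. Jacot also observed that a finite dataset can be fitted through a bottleneck of one neuron. He proved that for targets of higher rank such networks have a large tangent kernel at some input, and he left intermediate bottleneck ranks open \cite{jacot2}. This is the closest earlier work.

\subsection{Information in the labels}

Write $I$ for mutual information. The \emph{rate-distortion function} \cite{cover} is the least information about the label that suffices to reach loss $\eps$:
\[
R(\eps):=\inf\{I(y;\hat y):\ \E\,\ell(\hat y,y)\le\eps\}.
\]
Three standard examples will be useful.

\emph{Classification.} Let $y$ be uniform on $K$ one-hot vectors, with the square loss. A wrong argmax costs at least $1/2$. By Fano's inequality, $R(\eps)\ge(1-2\eps)\log K-\log2$.

\emph{Regression.} Let $y\in\RR^k$ have a bounded density, with the square loss. The Shannon lower bound gives $R(\eps)\ge\frac k2\log\frac1\eps-O(1)$.

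\emph{Copy task.} Let $x$ be uniform on $\{\pm1\}^k$, let $y=x$, and let $\ell=|\hat y-y|^2/k$. For $k=1$ this is the normalized regression of \cite{ginsburg}. The zero predictor has loss $1$. Let $H_2$ be the binary entropy. For $0<\eps<1$,
\begin{equation}\label{eq:copy}
R(\eps)\ge k\rho(\eps),\qquad
\rho(\eps):=\log2-H_2\Big(\frac{1-\sqrt{1-\eps}}2\Big)=\sum_{l\ge1}\frac{(1-\eps)^l}{2l(2l-1)}>0 .
\end{equation}
Indeed, $I(y;\hat y)\ge\sum_iI(y_i;\hat y)=\sum_i\E\,\rho(\mathrm{Var}(y_i\mid\hat y))$, and $\rho$ is convex and decreasing.

\section{Weight norm and intrinsic dimension}

In this section, we bound how much fine detail a layer can pass on. As in \cite{goldfeld}, we measure a representation by observing it through Gaussian noise. For a random vector $X$ with $\E|X|^2<\infty$ and an independent standard Gaussian vector $Z$, put
\[
J_X(s):=2I\big(X;\,e^{s/2}X+Z\big),\qquad s\in\RR .
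\]
We use three known facts.
\begin{itemize}
\item[(F1)] $J_X$ is nonnegative and nondecreasing, and $J_X(s)\le e^s\,\E|X-v|^2$ for every fixed vector $v$.
\item[(F2)] $J_X$ is continuously differentiable, with $J_X'(s)=e^s\,\E\big|X-\E[X\mid e^{s/2}X+Z]\big|^2$ \cite{guo}.
\item[(F3)] For a square-integrable $U\in\RR^p$ and $Y=\mathrm{diag}(\sqrt\lambda)U+Z$, the function $\lambda\mapsto I(U;Y)$ is concave on $[0,\infty)^p$ \cite{payaro}.
\end{itemize}
For bounded $U$, the Hessian in (F3) is $-\frac12\E[\Phi\circ\Phi]$, where $\Phi=\mathrm{Cov}(U\mid Y)$ and $\circ$ is the entrywise product. The general case is a pointwise limit. Indeed, for $E=\{|U|\le M\}$ we have
\[
I(U;Y)=I(1_E;Y)+\PP(E)\,I(U;Y\mid E)+\PP(E^c)\,I(U;Y\mid E^c),
\]
and the first and last terms vanish as $M\to\infty$.

We call $\dim_s(X):=J'_X(s)$ the \emph{dimension of $X$ at scale $e^{-s/2}$}. For a Gaussian vector with covariance eigenvalues $\lambda_i$, it equals $\sum_i\lambda_i/(\lambda_i+e^{-s})$. Its limit as $s\to\infty$, when it exists, is the MMSE dimension of Wu and Verd\'u \cite{wu}.

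\begin{theorem}\label{thm:layer}
Let $\phi$ satisfy $|\phi(u)-\phi(v)|\le|W(u-v)|$ for all $u,v$. Then for every square-integrable $X$ and every $s$,
\begin{equation}\label{eq:layer}
J_{\phi(X)}(s)\le J_X(s)+\|W\|^2-\dim_s(X).
\end{equation}
\end{theorem}

\begin{proof}
Observe the input and the output of the layer together, with independent noises:
\[
F(a,c):=2I\big(X;\ \sqrt a\,X+Z,\ \sqrt c\,\phi(X)+Z'\big).
\]
By (F3) with $U=(X,\phi(X))$, the function $F$ is concave. Let $a>0$ and $Y=\sqrt aX+Z$. Apply the chain rule, and then (F1) conditionally on $Y$ with $v=\phi(Y/\sqrt a)$:
\[
F(a,c)-F(a,0)\le c\,\E\big|\phi(X)-\phi(Y/\sqrt a)\big|^2\le\frac ca\,\E|WZ|^2=\frac ca\,\|W\|^2 .
\]
Hence, for $0<\theta<1$,
\[
(1-\theta)F(e^s,0)+\theta F(0,e^s)\le F\big((1-\theta)e^s,\theta e^s\big)\le F\big((1-\theta)e^s,0\big)+\frac{\theta}{1-\theta}\|W\|^2 .
\]
After division by $\theta$, this reads
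\[
J_{\phi(X)}(s)\le J_X(s)-\frac{J_X(s)-J_X(s+\log(1-\theta))}{\theta}+\frac{\|W\|^2}{1-\theta}.
\]
Now let $\theta\to0$.
\end{proof}

Every layer of our network satisfies the hypothesis with $W=W_i$. Summing (\ref{eq:layer}) over the layers gives the following.

\begin{corollary}\label{cor:dim}
For every network and every $s$,
\[
\frac1d\sum_{i=0}^{d-1}\dim_s(h_i)\le\kappa(\vw)+\frac{J_x(s)}d .
\]
\end{corollary}

\textit{Note.} Aishwarya and Li \cite{aishwarya} proved that a contraction cannot increase $J_X$. Theorem~\ref{thm:layer} allows the map to expand, and forces $J_X$ to drop when the dimension exceeds $\|W\|^2$. It does not involve the Jacobian of the network, so it applies to finite datasets as well.

We need one more form of (\ref{eq:layer}), in which the scale changes from layer to layer.

\begin{corollary}\label{cor:block}
Let $v$ be square-integrable, and let $u$ be the output of $m$ consecutive layers with matrices $W_1,\dots,W_m$ on the input $v$. Fix $\kappa>0$, and put $g=\sum_{i=1}^m(1-\|W_i\|^2/\kappa)$. Let $T_m$ be a sum of $m$ independent exponential variables of mean $1$. Then for every $s$,
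\[
\E\,J_u(s+g+T_m)\le J_v(s)+m\kappa .
\]
\end{corollary}

\begin{proof}
Write (\ref{eq:layer}) at $s+t$, multiply by $e^{-t}$, and integrate over $t\ge0$. Since $e^{-t}(J_X-J_X')(s+t)$ is the derivative of $-e^{-t}J_X(s+t)$, and $J_X\ge0$, we get
\[
\E\,J_{\phi(X)}(s+T_1)\le J_X(s)+\|W\|^2 .
\]
Apply this to the map $e^{a/2}\phi$ with $a=1-\|W\|^2/\kappa$. The inequality $ze^{1-z}\le1$ gives $e^a\|W\|^2\le\kappa$. So for every $s$,
\[
\E\,J_{\phi(X)}(s+a+T_1)\le J_X(s)+\kappa .
\]
The claim follows by induction over the layers.
\end{proof}

\section{Weight norm and flat minima}

A channel with $\kappa$ real coordinates and relative noise $r$ carries about $\kappa\log(1/r)$ nats \cite{shannon}. In this section, we prove the same bound for deep networks of any width, with the squared norm per layer in place of the number of coordinates.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Suppose that $L\le\eps$ on the closed ball of radius $r\in(0,1]$ around $\vw$. Put
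\[
\Lambda:=\log\frac{d\,(1+\|\vw\|^2)(1+B^2)}{r}.
\]
If $d\ge C_\eta\Lambda$, then
\begin{equation}\label{eq:main}
R(\eps)\le(1+\eta)\,\frac{\|\vw\|^2}{d}\,\Lambda+2\log\big(d+\|\vw\|^2\big)+4 .
\end{equation}
\end{theorem}

If $\|\vw\|$ and $B$ are polynomial in $d$, the condition on $d$ excludes only radii that are already exponentially small in the depth.

\begin{proof}
Write $Q=\|\vw\|^2$ and $\kappa=Q/d$. If $Q=0$, the output is constant and $R(\eps)=0$. So let $Q>0$, and set
\[
m=\lceil(2+\eta)\Lambda\rceil,\qquad n=\Big\lfloor\frac d{m+1}\Big\rfloor,\qquad
\delta^2=\frac{r^2}{2d(1+Q)^2},\qquad \beta_0=\log(1+B^2).
\]
Since $\Lambda\ge\log d$, the numbers $d$, $\Lambda$, $m$ and $n$ all tend to infinity with $C_\eta$, uniformly over networks and data.

We will perturb the weights at random and bound the information that reaches the output. The perturbation must have a small norm at every width. It must also follow the size of the activations, which varies between layers and between samples.

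\textbf{STEP 1: the perturbation.}
Divide the first $n(m+1)$ layers into $n$ consecutive blocks of $m+1$ layers. In block $q$, leave the first $m$ layers unchanged. To the last layer $(\bar W_q\ \ \bar b_q)$ add
\[
\Delta_q=\delta\,e^{\omega_q/2}\;\bar W_q\,G_q\begin{pmatrix}\bar W_q&\bar b_q\\0&1\end{pmatrix}.
\]
Here $G_q$ is a matrix of independent standard Gaussians, and $\omega_q$ is uniform on $[0,1]$. All of them are independent of each other and of $(x,y)$. We have $\E\|MG_qM'\|^2=\|M\|^2\|M'\|^2$ for fixed matrices $M,M'$, and $\E e^{\omega_q}\le2$. Therefore
\[
\E\sum_q\|\Delta_q\|^2\le2\delta^2Q(1+Q)\le r^2/d .
\]
So the event $\mathcal E=\{\sum_q\|\Delta_q\|^2\le r^2\}$ has probability at least $1-1/d$.

Let $\hat y$ be the output of the perturbed network. The perturbation is independent of $(x,y)$. Given $\mathcal E$, the label thus has its original law, and the mean loss is at most $\eps$. Hence
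\begin{equation}\label{eq:rd}
(1-1/d)\,R(\eps)\le\PP(\mathcal E)\,I(y;\hat y\mid\mathcal E)\le I(y;\hat y,1_{\mathcal E})\le I(y;\hat y)+\log2 .
\end{equation}
From now on we do not condition on $\mathcal E$.

\textbf{STEP 2: the forward pass.}
In the perturbed network, let $v_{q-1}$ be the input of block $q$, so that $v_0=x$. Let $u_q$ be the output of the $m$ unchanged layers of this block, and put
\[
z_q=\bar W_qu_q+\bar b_q,\qquad\beta_q=\log(1+|z_q|^2),\qquad\gamma_q=\beta_q+\omega_q .
\]
Let $\mathcal F_q$ be the $\sigma$-field generated by $(x,y)$ and by $(G_p,\omega_p)$ for $p\le q$. Then $v_{q-1}$, $u_q$, $z_q$ and $\beta_q$ are $\mathcal F_{q-1}$-measurable. So $Z_q=e^{-\beta_q/2}G_q\binom{z_q}{1}$ is a standard Gaussian vector, independent of $(\mathcal F_{q-1},\omega_q)$. The preactivation of the perturbed layer is
\[
z_q+\Delta_q\binom{u_q}1=\bar W_q\tilde u_q+\bar b_q,\qquad\text{where}\quad\tilde u_q=u_q+\delta\,e^{\gamma_q/2}Z_q .
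\]
Thus the perturbation acts as isotropic Gaussian noise on $u_q$.

Put $\nu_q=\delta e^{\omega_q/2}|\bar W_qZ_q|$. Then $\E\sum_q\nu_q^2\le2\delta^2Q\le1/d$, and so $\E\sum_q\nu_q\le1$. For $1\le q<n$, the triangle inequality gives
\begin{equation}\label{eq:size}
1+|v_q|^2\le e^{\beta_q}(1+\nu_q)^2 .
\end{equation}
Every affine map satisfies $1+|Wh+b|^2\le e^{\|W\|^2+|b|^2}(1+|h|^2)$, and $\sigma$ does not increase norms. Hence $\beta_q\le\log(1+|x|^2)+Q+2\sum_p\nu_p$ for all $q\ge1$. For large $C_\eta$ we obtain
\begin{equation}\label{eq:range}
\E\max_q\gamma_q\le\beta_0+Q+3\le d+Q .
\end{equation}

\textbf{STEP 3: a good block.}
Let $g_q=\sum_i(1-\|W_i\|^2/\kappa)$, where $i$ runs over the unchanged layers of block $q$. Then $\sum_qg_q\ge nm-d\ge-(n+m)$. Since $\beta_n\ge0$,
\[
\sum_{q=1}^n(\beta_{q-1}-\beta_q-g_q)\le\beta_0+n+m=n\alpha,\qquad\text{where}\quad\alpha:=1+\frac{\beta_0+m}n .
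\]
So there is always a first block $\tau\le n$ with
\begin{equation}\label{eq:good}
\beta_{\tau-1}\le\beta_\tau+g_\tau+\alpha .
\end{equation}
The event $\{\tau=q\}$ belongs to $\mathcal F_{q-1}$. Put $\Theta=(\tau,\gamma_\tau)$.

On $\{\tau=q\}$, the output $\hat y$ is a function of $\tilde u_q$ and of the later perturbations, which are independent of $\mathcal F_q$. By the data processing inequality,
\begin{equation}\label{eq:split}
I(y;\hat y)\le I(y;\Theta)+I(y;\tilde u_\tau\mid\Theta).
\end{equation}
The variable $\omega_\tau$ is uniform on $[0,1]$ and independent of $(y,\tau,\beta_\tau)$. So $I(y,\tau,\beta_\tau;\gamma_\tau)$ equals the differential entropy of $\gamma_\tau$. Since $\gamma_\tau\ge0$, this entropy is at most $1+\log\E\gamma_\tau$. With (\ref{eq:range}) we get
\begin{equation}\label{eq:side}
I(y;\Theta)\le\log n+I(y,\tau,\beta_\tau;\gamma_\tau)\le2\log(d+Q)+1 .
\end{equation}

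\textbf{STEP 4: information through the good block.}
Condition on $\Theta=(q,\gamma)$, and compute $J$ under the conditional law. The vector $Z_q$ is still standard Gaussian and independent of $(y,v_{q-1})$. The noise variance $\delta^2e^\gamma$ is now a constant. With $t=\log(1/\delta^2)$, we have
\[
2I\big(y;\tilde u_q\mid\Theta=(q,\gamma)\big)\le J_{u_q}(t-\gamma).
\]
Take $s=-\gamma-g_q-\alpha$. By (\ref{eq:good}), $s\le-\beta_{q-1}$. By (F1),
\[
J_{v_{q-1}}(s)\le e^s\,\E\big[|v_{q-1}|^2\mid\Theta\big]\le M(\Theta):=\E\big[e^{-\beta_{\tau-1}}|v_{\tau-1}|^2\mid\Theta\big].
\]
By (\ref{eq:size}), $\E M\le e^{-\beta_0}B^2+\E\max_q(1+\nu_q)^2\le4$. In particular, $v_{q-1}$ is square-integrable under almost every conditional law.

Put $P=\PP(T_m\ge t+\alpha)$. On this event, $s+g_q+T_m\ge t-\gamma$. Since $J_{u_q}$ is nonnegative and nondecreasing, Corollary~\ref{cor:block} gives
\[
P\cdot J_{u_q}(t-\gamma)\le\E\,J_{u_q}(s+g_q+T_m)\le M(\Theta)+m\kappa .
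\]
Averaging over $\Theta$,
\begin{equation}\label{eq:block}
I(y;\tilde u_\tau\mid\Theta)\le\frac{m\kappa+4}{2P}.
\end{equation}

\textbf{STEP 5: conclusion.}
Combining (\ref{eq:rd}), (\ref{eq:split}), (\ref{eq:side}) and (\ref{eq:block}), we get
\[
(1-1/d)\,R(\eps)\le\frac{m\kappa+4}{2P}+2\log(d+Q)+1+\log2 .
\]
We have $t+\beta_0\le2\Lambda$, and so
\[
\frac{t+\alpha}m\le\frac2{2+\eta}+\frac1m+\frac1n .
\]
As $C_\eta\to\infty$, Chebyshev's inequality gives $P\to1$. Also $m/(2\Lambda)\to1+\eta/2$, and $\log(d+Q)/d\le\Lambda/d\to0$. These limits are uniform. Since $3+\log2<4$, inequality (\ref{eq:main}) holds when $C_\eta$ is large enough.
\end{proof}

\begin{corollary}\label{cor:asym}
Fix $\kappa_0>0$. Consider a sequence of learning problems, levels $\eps$, and networks with $\kappa(\vw)\le\kappa_0$. Suppose that $R(\eps)\ge R$, where $R\to\infty$, $R=o(d)$ and $\log(d(1+B))=o(R)$. Then
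\[
r_\eps(\vw)\le\exp\big(-(1-o(1))\,R/\kappa_0\big).
\]
\end{corollary}

\begin{proof}
Otherwise, for some $\theta\in(0,1)$ and along a subsequence, Theorem~\ref{thm:main} applies with $r=e^{-\theta R/\kappa_0}$. Here $\Lambda=(\theta/\kappa_0+o(1))R=o(d)$. We get $R\le(1+\eta)\theta R+o(R)$, which is false for small $\eta$.
\end{proof}

\textit{Note.} Take the regression example with labels in $\RR^k$, and let $\eps\to0$ with $\log(1/\eps)\ll d=\eps^{-o(1)}$. Then
\[
\eps/r_\eps^2\ \ge\ \eps^{\,1-k/\kappa_0+o(1)} .
\]
This diverges for every $\kappa_0<k$. So all solutions whose bandwidth underestimates the dimension are sharp in the sense of the flat radius, including those of the intermediate ranks left open in \cite{jacot2}.

\section{Explicit regularization}

In this section, we consider ReLU networks with the square loss and a training set of $N\ge2$ samples. We assume that for some $A\ge1$,
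\[
|x_a|=1,\qquad|x_a-x_{a'}|\ge1/A\quad(a\ne a'),\qquad|y_a|\le A .
\]
The input and output dimensions are arbitrary. All hidden widths are at least $N$, and $0<\eps\le1$. Note that $B=1$ and $R(\eps)\le\log N$.

\subsection{Training with weight decay}

\begin{theorem}\label{thm:wd}
For every $\eta\in(0,1)$ there is a constant $C'_\eta$ such that the following holds for $d\ge C_\eta'\log(NA)$.
\begin{enumerate}
\item[(a)] Some network has zero loss and $r_\eps\ge\sqrt\eps/(8A\sqrt d)$.
\item[(b)] For every $\mu>0$, every global minimum $\vw$ of $\bar L$ satisfies
\[
D(\vw)=0,\qquad L(\vw)\le2\mu d,\qquad r_\eps(\vw)\le3000\,d^4\,e^{-(1-\eta)R(\eps)} .
\]
The last bound also holds for every $\vw$ with $\bar L(\vw)\le(1+\eta/2)\mu d$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both constructions below, all unspecified weights are zero.

\textbf{PART (a).} Give neuron $a$ of the first layer the preactivation $1+2A^2(x_a\cdot x-1)$. Since $x_a\cdot x_{a'}\le1-1/(2A^2)$ for $a\neq a'$, this layer maps $x_a$ to the basis vector $e_a$. Layers $2,\dots,d-2$ copy these $N$ neurons. Layer $d-1$ doubles them, and has bias $-1$ on all of its neurons. The last layer maps $e_a$ to $y_a$. The loss is zero.

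Now perturb the layers by $\Delta_i$, with $\sum_i\|\Delta_i\|^2\le r^2$ and $r=\sqrt\eps/(8A\sqrt d)$. Then $\sum_i\|\Delta_i\|\le r\sqrt d$. As long as the activations have norm at most $3/2$, layer $i$ adds an error of norm at most $2\|\Delta_i\|$. By induction, the preactivation of layer $d-1$ has error at most $4r\sqrt d\le1/2$. So on the input $x_a$ only neuron $a$ of that layer is active. The output error is at most $4Ar\sqrt d+2r\le\sqrt\eps$.

\textbf{PART (b).} We first build an interpolant of small norm. It is a quantitative version of the one-neuron bottleneck of \cite{jacot1}.

Let $\xi$ be a standard Gaussian vector in the span of the inputs. For each pair of samples, $|\xi\cdot(x_a-x_{a'})|<1/(AN^2)$ has probability at most $0.8/N^2$. Also $\PP(|\xi|^2>2N)\le1/2$. By a union bound, there is a unit vector $u$ for which the numbers $t_a=1+u\cdot x_a\in[0,2]$ are $1/(AN^3)$-separated. Order the samples so that $t_1<\dots<t_N$. The piecewise linear interpolant of the points $(t_a,y_a)$ is
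\[
y_1+\sum_{a<N}c_a\,\sigma(t-t_a)=V_2\,\sigma\Big(V_1\binom t1\Big),\qquad|c_a|\le4A^2N^3 .
\]
Here $V_1$ has rows $(0,1)$ and $(1,-t_a)$, and $V_2$ has columns $y_1$ and $c_a$. Thus $\|V_1\|\,\|V_2\|\le9A^2N^4\le2^p$, where $p=\lceil\log_2(9A^2N^4)\rceil$. Stack the following layers:
\begin{itemize}
\item one layer that computes $t=1+u\cdot x$, of squared norm $2$;
\item $d-p-4$ layers that copy $t$, each of squared norm $1$;
\item one layer that outputs $(t,1)$, of squared norm $2$;
\item $p$ layers that double both coordinates, each of squared norm $8$;
\item the layers $V_1/\|V_1\|$ and $2^{-p}\|V_1\|V_2$, each of squared norm at most $1$.
\end{itemize}
This network has zero loss. Its squared norm is at most $d+7p+2\le(1+\eta/2)d$ when $C'_\eta$ is large. So every global minimum has $\bar L\le(1+\eta/2)\mu d$, and in particular $L\le2\mu d$. We saw in Section~2.2 that it has $D=0$.

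Now take any $\vw$ with $\bar L(\vw)\le(1+\eta/2)\mu d$. Then $\kappa(\vw)\le1+\eta/2$. Let $0<r<r_\eps(\vw)$, and define $\Lambda$ as in Theorem~\ref{thm:main}, so that $r\le6d^2e^{-\Lambda}$. If $d\ge C_{\eta/2}\Lambda$, the theorem gives
\[
R(\eps)\le(1+\eta/2)^2\Lambda+2\log(3d)+4 .
\]
Otherwise $\Lambda>d/C_{\eta/2}\ge\log N\ge R(\eps)$, provided that $C'_\eta\ge C_{\eta/2}$. In both cases $\Lambda\ge(1-\eta)R(\eps)-2\log(3d)-4$. Hence $r\le54e^4d^4e^{-(1-\eta)R(\eps)}$, and $54e^4<3000$.
\end{proof}

For example, take the copy task, rescaled to the unit sphere. Here $N=2^k$ and $A=\sqrt k$, so the depth can be proportional to $k$. Fix any $\eps<1$, and let $\mu=d^{-2}$. The global minima fit the data with loss $O(1/d)$ and are perfectly balanced. But by (\ref{eq:copy}), a change of the weights of size $e^{-\Omega(d)}$ raises their loss above $\eps$, which can be arbitrarily close to the loss of the zero predictor.

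\textit{Note.} Theorem~\ref{thm:main} applies at every point of a training trajectory, since $\kappa\le\bar L/(\mu d)$. The further training reduces $\bar L$, the smaller is the upper bound on the flat radius.

\subsection{Training for flatness}

Other methods aim directly at a large flat radius. One example is sharpness-aware minimization \cite{foret}, whose objective is the maximum of $L$ over a ball. If the labels carry much information, any such method must end far from the minima of weight decay, where $\kappa\le1+\eta/2$.

\begin{corollary}
Let $d\ge\log N$, and let $d$ exceed a large absolute constant. Then every network with $r_\eps(\vw)>d^{-2}$ has
\[
\kappa(\vw)\ge\frac{R(\eps)}{9\log d}-1 .
\]
\end{corollary}

\begin{proof}
If $\kappa>d$, then $\kappa>\log N\ge R(\eps)$. Otherwise apply Theorem~\ref{thm:main} with $\eta=1/2$ and $r=d^{-2}$. We have $\Lambda\le6\log d$ and $2\log(d+\|\vw\|^2)+4\le9\log d$. So $R(\eps)\le9(\kappa+1)\log d$.
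\end{proof}

\section{The optimal trade-off}

In this section, we show that ReLU networks attain the bound. We pack bits into the digits of a few real numbers, as in \cite{shannon}, and recover them by bit extraction \cite{bartlett}. The extraction has to survive every small perturbation of the weights.

\begin{theorem}\label{thm:code}
There is an absolute constant $C$ with the following property. Let $g_1:\{\pm1\}^k\to\{\pm1\}^{jm}$ and $g_2:\{\pm1\}^{jm}\to\{\pm1\}^k$ be computed by NAND circuits. Let $S$ be $k+jm$ plus the total number of gates, and let $0<a\le1$. For every $d\ge CS^2$ there is a ReLU network $\vw$ of depth $d$ and width at most $CS$, with
\[
\|\vw\|^2\le jd+CS^3,
\]
such that for all $x\in\{\pm1\}^k$ and all $\vw'$ with $r:=\|\vw'-\vw\|\le2^{-m}/(Cd\sqrt S)$,
\[
\big\|f_{\vw'}(x)-a\,g_2(g_1(x))\big\|_\infty\le Cd\sqrt S\,r .
\]
\end{theorem}

\begin{proof}
The function $\chi(t)=\sigma(t+1)-\sigma(t-1)-1$ clips $t$ to $[-1,1]$. We describe a program with $O(S)$ real registers. Initially $k$ of them hold $x$, and the others are zero. In one step, each register is replaced by $\chi$ of an affine function of at most two registers, with coefficients bounded by $4$. A register that is not mentioned is copied: $t\leftarrow\chi(t)$.

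One step is one ReLU layer with two neurons per register. The registers are affine functions of these neurons, and we absorb these functions into the next layer. Such a layer has squared norm $O(S)$. The program is as follows.
\begin{enumerate}
\item Evaluate the gates of $g_1$, one per step, using $\mathrm{NAND}(u,v)=\chi(2(1-u-v))$.
\item Split the result into $j$ groups of $m$ bits. For each group $(\xi_1,\dots,\xi_m)$, accumulate $t=\sum_q2^{-q}\xi_q$ in $m$ steps.
\item Keep only these $j$ numbers. One layer stores them as $\sigma(t+2)$. Follow it by as many $j\times j$ identity layers, without biases, as are needed to make the total depth $d$.
\item In all groups in parallel, do the following for $q=1,\dots,m$. Set $s\leftarrow\chi(t)$. Repeat $s\leftarrow\chi(2s)$ for $m+1$ steps. Then store $\chi(s)$ as bit $q$, and set $t\leftarrow\chi(t-2^{-q}s)$.
\item Evaluate the gates of $g_2$. The last layer outputs $a$ times the result.
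\end{enumerate}
Each identity layer has squared norm $j$. There are $O(S^2)$ other layers. This gives the norm bound.

Now perturb the weights by $r$, and read the registers from the neurons by the same affine functions. As long as the registers stay in $[-2,2]$, each layer has input $h$ with $|h|=O(\sqrt S)$. Each preactivation then changes by at most $r\sqrt{1+|h|^2}$. So every layer performs its step exactly on the current registers, and adds to each register an error of at most $\nu=O(r\sqrt S)$. For large $C$ we have $d\nu\le2^{-m-4}$.

We show by induction that stored bits have error at most $d\nu$, and that each register $t$ has error at most $3d\nu$. This also keeps all registers in $[-2,2]$.

A copy adds at most $\nu$ to the error. A gate is exact when its inputs have error at most $1/4$, so its output has error at most $\nu$. Consider round $q$ of the extraction. The exact value of $t$ is $\sum_{i\ge q}2^{-i}\xi_i$, and its product with $\xi_q$ is at least $2^{-m}$. Put $\zeta=\xi_qs-\nu$. After the step $s\leftarrow\chi(t)$,
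\[
\zeta\ge2^{-m}-3d\nu-2\nu\ge2^{-m-1}.
\]
Each doubling step replaces $\zeta$ by at least $\min(2\zeta,1-2\nu)$, and keeps $|s|\le1+\nu$. After $m+1$ steps we thus have $|s-\xi_q|\le\nu$.

Finally, $t$ receives an error of at most $d\nu$ from the packed bits, at most $d\nu$ from the layers it passes through, and at most $\nu$ from the subtracted terms $2^{-q}s$. This closes the induction. So every output has error at most $d\nu$.
\end{proof}

\begin{theorem}\label{thm:frontier}
Consider the copy task with a fixed $\eps\in(0,1)$. Fix $\kappa_0>1$, and let $j$ be the largest integer strictly below $\kappa_0$. Let $k\to\infty$ with $k^3\ll d=e^{o(k)}$. Let $r^*$ be the supremum of $r_\eps(\vw)$ over ReLU networks of depth $d$ and any widths with $\kappa(\vw)\le\kappa_0$. Then
\[
\frac{\rho(\eps)}{\kappa_0}-o(1)\ \le\ \frac1k\log\frac1{r^*}\ \le\ \frac{\rho(\eps)}{j}+o(1).
\]
The two bounds meet as $\kappa_0$ decreases to any positive integer.
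\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{cor:asym} with $R=k\rho(\eps)$ and $B^2=k$.

For the upper bound, put $a=\sqrt{1-\eps}$ and $p=(1-a)/2$. Fix $\rho'>\rho(\eps)=\log2-H_2(p)$. By the rate-distortion theorem for a fair binary source \cite[Ch.~10]{cover}, there is a code of some fixed block length that uses at most $\rho'$ nats per bit and has mean bit error rate $p'<p$. Apply it to consecutive blocks of $x$, and send the leftover bits unchanged. Pad the message with repeated bits to a length $jm$.

This gives circuits $g_1,g_2$ with $S=O(k)$, $m\to\infty$, and $m\log2\le\rho'k/j+O(1)$. The predictor $a\,g_2\circ g_1$ has loss at most
\[
1+a^2-2a(1-2p')=\eps-4a(p-p')<\eps .
\]
For large $k$, the network of Theorem~\ref{thm:code} has $\|\vw\|^2\le jd+O(k^3)\le\kappa_0d$. On the ball of radius $2^{-m}/(Cd\sqrt S)$, each of its outputs moves by at most $2^{-m}$. So the loss stays below $\eps$ on this ball. Hence $\log(1/r^*)\le\rho'k/j+o(k)$. Now let $\rho'$ decrease to $\rho(\eps)$.
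\end{proof}

\textit{Note.} The sharp minima of Section~5.1 do not require exponential width. In Theorem~\ref{thm:code}, take $j=a=1$, and let $g_1,g_2$ be the identity. For the copy task with $d=k^4$ and all widths at least $2Ck$, this shows that every global minimum of $\bar L$ has $\kappa\le1+o(1)$. By Corollary~\ref{cor:asym}, its flat radius is at most $e^{-(1-o(1))k\rho(\eps)}$.

\section{Discussion}

We compared weight decay with flatness in deep nonlinear networks. The squared norm per layer and the logarithm of the inverse flat radius are two resources, and their product has to cover the information in the labels. In the scalar model of \cite{ginsburg}, one number passes through each layer and there is nothing to trade. A nonlinear network can recode its input, and the global minima of weight decay save bandwidth at the price of an exponentially small flat region. Their layer imbalance is still zero, so the imbalance no longer determines flatness.

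Our inequality constrains every weight vector of a deep enough network, but it does not tell which minimum gradient descent reaches. It is asymptotic, and it does not cover networks with skip connections, where copying a coordinate has no cost in norm. We also leave open the exact trade-off between consecutive integer values of the bandwidth.

\begin{thebibliography}{99}

\bibitem{aishwarya} G.~Aishwarya and D.~Li. The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664, 2024.

\bibitem{bartlett} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10(8), 1998.

\bibitem{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem{dinh} L.~Dinh, R.~Pascanu, S.~Bengio, and Y.~Bengio. Sharp minima can generalize for deep nets. In \emph{ICML}, 2017.

\bibitem{fojtik} V.~Fojtik, M.~Matveev, H.-H. Chou, G.~Kutyniok, and J.~Maly. Conflicting biases at the edge of stability: norm versus sharpness regularization. arXiv preprint, 2025.

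\bibitem{foret} P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In \emph{ICLR}, 2021.

\bibitem{ginsburg} B.~Ginsburg. On regularization of gradient descent, layer imbalance and flat minima. arXiv:2007.09286, 2020.

\bibitem{goldfeld} Z.~Goldfeld, E.~van den Berg, K.~Greenewald, I.~Melnyk, N.~Nguyen, B.~Kingsbury, and Y.~Polyanskiy. Estimating information flow in deep neural networks. In \emph{ICML}, 2019.

\bibitem{guo} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51(4), 2005.

\bibitem{hochreiter} S.~Hochreiter and J.~Schmidhuber. Flat minima. \emph{Neural Computation}, 9(1), 1997.

\bibitem{jacot1} A.~Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. In \emph{ICLR}, 2023. arXiv:2209.15055.

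\bibitem{jacot2} A.~Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. In \emph{NeurIPS}, 2023. arXiv:2305.19008.

\bibitem{keskar} N.~S. Keskar, D.~Mudigere, J.~Nocedal, M.~Smelyanskiy, and P.~T.~P. Tang. On large-batch training for deep learning: generalization gap and sharp minima. In \emph{ICLR}, 2017.

\bibitem{minimal} Minimal sharpness of linear networks. arXiv:2612.07630, 2026.

\bibitem{mulayoff} R.~Mulayoff and T.~Michaeli. Unique properties of flat minima in deep networks. In \emph{ICML}, 2020.

\bibitem{payaro} M.~Payar\'o and D.~P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 55(8), 2009.

\bibitem{shannon} C.~E. Shannon. Communication in the presence of noise. \emph{Proc. IRE}, 37(1), 1949.

\bibitem{timor} N.~Timor, G.~Vardi, and O.~Shamir. Implicit regularization towards rank minimization in ReLU networks. In \emph{ALT}, 2023. arXiv:2201.12760.

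\bibitem{wu} Y.~Wu and S.~Verd\'u. MMSE dimension. \emph{IEEE Trans. Inf. Theory}, 57(8), 2011.

\end{thebibliography}

\end{document}
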